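\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[sc,osf]{mathpazo}
\usepackage[margin=1.1in,letterpaper]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage{algorithmicx,algpseudocode}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{A Short Proof of Fast Mixing for Strongly Rayleigh Measures\\
and Determinantal Point Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short, self-contained proof of the mixing time bound of Li,
Jegelka and Sra for general strongly Rayleigh measures. The proof treats the
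cardinality of the random set as one more coordinate, which reduces the bound
to a computation with pairwise covariances.
\end{abstract}

\section{Introduction}
Random subsets whose elements repel each other serve as models of diversity in
machine learning~\cite{kt} and appear throughout combinatorics. Many of them
follow a \emph{strongly Rayleigh (SR)} measure, a notion due to Borcea,
Br\"and\'en and Liggett~\cite{bbl} that we define in
Section~\ref{sec:main}. Two families are worth keeping in mind.

\vskip4pt
\noindent\textbf{Determinantal Point Processes.}
Under a Determinantal Point Process (DPP), the random set contains $S$ with
probability $\det(K_S)$, for a symmetric matrix $0\preceq K\preceq I$. Every
such process is SR~\cite{bbl}. Its cardinality is usually random.

\vskip4pt
\noindent\textbf{Measures of fixed cardinality.}
Uniform spanning trees and DPPs conditioned on their size are SR as well. They
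are \emph{homogeneous}: all sets in the support have the same cardinality.

\vskip4pt
Li, Jegelka and Sra~\cite{ljs} showed that a Markov chain that adds, deletes and
swaps elements mixes fast for every SR measure. They double the ground set to
make the measure homogeneous, and then invoke the mixing theorem of Anari,
Oveis Gharan and Rezaei~\cite{aor}.

\paragraph{Contributions.}
We prove the theorem of~\cite{ljs} directly from the definition of SR measures.
We describe a subset of an $N$-element set by $N+1$ coordinates, namely its $N$
indicators and its cardinality. Each move of the chain then changes exactly
\emph{two} coordinates. A covariance computation shows that the variances
explained by the individual coordinates add up to at most \emph{twice} the total
variance. Because these two constants agree, induction gives the sharp spectral
gap. The proof needs no symmetric homogenization, negative association, coupling,
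log-concavity or auxiliary chain. Its only outside inputs are three textbook
facts about zeros of polynomials.

\section{Mixing for Strongly Rayleigh Distributions}
\label{sec:main}
Let $V=\{1,\dots,N\}$ and $\HH=\{w\in\mathbb{C}:\Im w>0\}$. A polynomial in $N$
variables is \emph{stable} if it has no zero in $\HH^N$. A probability measure
$\pi$ on $2^V$ is SR if the polynomial
\[
  p_\pi(z)=\sum_{S\subseteq V}\pi(S)\prod_{i\in S}z_i
\]
is stable. We use the following classical facts.
\begin{itemize}
\item \emph{Hurwitz's theorem.} A nonzero coefficientwise limit of stable
polynomials of bounded degree is stable.
\item \emph{The Gauss--Lucas theorem.} If $q$ is a nonconstant univariate
polynomial, the roots of $q'$ lie in the convex hull of the roots of $q$.
\item \emph{Continuity of roots.} Among univariate polynomials of a fixed
degree, the multiset of roots depends continuously on the coefficients.
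\end{itemize}

\paragraph{Markov chains.}
Our chain lives on the support of $\pi$. Let $\delta_{S_0}(t)$ be the total
variation distance from $\pi$ after $t$ steps started at $S_0$. The mixing time
$\tau_{S_0}(\eps)$ is the first time from which $\delta_{S_0}$ stays at most
$\eps$. We write $S\sim T$ if $T$ arises from $S$ by one addition, one deletion
or one swap.

\paragraph{Existing proofs.}
Three routes to the theorem are available. The original one~\cite{ljs} starts
from the theorem that symmetric homogenization preserves the SR
property~\cite{bbl}. It then uses~\cite{aor}, which rests on negative
association~\cite{fm,bbl}, a fractional matching built by max-flow min-cut, and
a decomposition theorem for Markov chains~\cite{jstv}.

Hermon and Salez~\cite{hs} treat non-homogeneous measures by means of couplings.
Their input is the stochastic covering property, which Pemantle and
Peres~\cite{pp} derive for SR measures, again through symmetric homogenization
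and negative association.

A third route goes through the spectral gap of the down-up walk for log-concave
polynomials~\cite{alov,cgm}. Chen and Liu~\cite{cl} recently gave a short
Bochner-type proof of its local-to-global step. To apply it here, one must still
homogenize $\pi$, deduce from stability that the links are connected and satisfy
the local eigenvalue bound, and compare the down-up walk with the Metropolis
chain.

Our argument also borrows from earlier work. The induction that averages the law
of total variance over coordinates is that of Carlen, Carvalho and
Loss~\cite{ccl}, developed for exchange dynamics by Caputo~\cite{caputo}. The
same scheme underlies spectral independence~\cite{alo,aasv}. For homogeneous
measures, Claim~\ref{cl:two} below amounts to the observation in~\cite{alo} that
negative correlation implies spectral independence; see~\cite{es} for related
non-homogeneous bounds. The properties in Claim~\ref{cl:sr} are known
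from~\cite{bbl}, and we prove them by a root-tracking argument that goes back to
G{\aa}rding~\cite{garding}. The inequality in Claim~\ref{cl:poincare} also
follows from~\cite[Theorem~3]{hs}. What appears to be new is the use of the
cardinality as a coordinate, and the fact that including it costs nothing in
Claim~\ref{cl:two}.

\subsection{A direct proof for general SR measures}
Algorithm~\ref{alg} is the chain of~\cite{ljs}, with one misprint corrected. The
factor in the deletion step is printed there as $k/(N-k+1)$. That chain is
derived as the projection of a Metropolis chain with weights
$\pi(S)/\binom{N}{|S|}$, and these weights give the reciprocal factor used below.
With the printed factor, $\pi$ need not be stationary
(Section~\ref{sec:examples}).

\begin{algorithm}[htbp]
\caption{One step of the add/swap/delete chain}\label{alg}
\begin{algorithmic}
\Require current set $S$, with $k=|S|$ and $\pi(S)>0$
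\State Choose at most one proposal $T$, and its factor $\rho$, as follows:
\State \quad for each $j\notin S$: $T=S\cup\{j\}$ with probability
  $\frac{N-k}{2N^2}$, and $\rho=\frac{k+1}{N-k}$ \Comment{Add}
\State \quad for each $i\in S$, $j\notin S$: $T=S\cup\{j\}\setminus\{i\}$ with
  probability $\frac{1}{2N^2}$, and $\rho=1$ \Comment{Swap}
\State \quad for each $i\in S$: $T=S\setminus\{i\}$ with probability
  $\frac{k}{2N^2}$, and $\rho=\frac{N-k+1}{k}$ \Comment{Delete}
\State If a proposal was chosen, move to $T$ with probability
  $\min\{1,\rho\,\pi(T)/\pi(S)\}$
\State In all other cases, stay at $S$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm}
Let $\pi$ be SR, let $\pi(S_0)>0$ and let $0<\eps<1$. The chain in
Algorithm~\ref{alg} is reversible with respect to $\pi$, has spectral gap at
least $1/(2N^2)$, and satisfies
\begin{equation}\label{eq:mix}
  \tau_{S_0}(\eps)\le
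  2N^2\Bigl(\tfrac12\log\pi(S_0)^{-1}+\log\eps^{-1}\Bigr).
\end{equation}
In particular, it satisfies the bound of~\cite{ljs},
\[
  \tau_{S_0}(\eps)\le
  2N^2\Bigl(\log\tbinom{N}{|S_0|}+\log\pi(S_0)^{-1}+\log\eps^{-1}\Bigr).
\]
\end{theorem}

The proof works with the coordinates
\[
  X_i(S)=\one[i\in S]\quad(i\in V),
  \qquad X_0(S)=|S|=X_1(S)+\dots+X_N(S).
\]
A swap changes two indicators and keeps $X_0$. An addition or deletion changes
one indicator and $X_0$. Thus
\begin{equation}\label{eq:adj}
  S\sim T \iff S \text{ and } T \text{ differ in exactly two of }
  X_0,X_1,\dots,X_N .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm}]
In the three claims below, $\mu$ is an arbitrary SR measure on $2^V$, all moments
are taken under $\mu$, and $f$ is any real function on $2^V$. Only the first
claim involves polynomials.

\begin{claim}\label{cl:sr}
\leavevmode
\begin{enumerate}
\item[(a)] Conditioning $\mu$ on the value of any one of $X_0,\dots,X_N$ gives
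an SR measure.
\item[(b)] $\Cov(X_i,X_j)\le0$ for distinct $i,j\in V$.
\item[(c)] For each $j\in V$, $\E[X_j\mid X_0]$ is a nondecreasing function
of $X_0$.
\end{enumerate}
\end{claim}

Parts (b) and (c) come from one observation. Let $A,B$ be nonzero polynomials
with nonnegative coefficients, with $B$ stable, and let $\one=(1,\dots,1)$. Then
\begin{equation}\label{eq:ratio}
  \Im(A/B)\ge0 \text{ on } \HH^N
  \quad\Longrightarrow\quad
  \frac{\partial_jA(\one)}{A(\one)}\ge\frac{\partial_jB(\one)}{B(\one)}
  \quad\text{for all } j\in V.
\end{equation}
Indeed, put $r=A/B$ and $\iota=\sqrt{-1}$. For small $\eta>0$, continuity gives
$0\le\Im r(\one+\iota\eta e_j)=\eta\,\partial_jr(\one)+O(\eta^2)$, so
$\partial_jr(\one)\ge0$. Note that if $A$ is proportional to the generating
polynomial of a measure, then $\partial_jA(\one)/A(\one)$ is the mean of $X_j$
under that measure.

\emph{Conditioning on an indicator.} Let $i\in V$; we may assume that $X_i$ is
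not constant. Write $p=p_\mu=A+z_iB$, where $A,B\ne0$ do not involve $z_i$. For
$s>0$, both $A+sz_iB$ and $sA+z_iB$ are stable. Letting $s\to0$, Hurwitz's
theorem shows that $A$ and $z_iB$ are stable, which is (a) for $X_i$. Moreover
$\Im(A/B)\ge0$ on $\HH^N$, since otherwise we could replace $z_i$ by
$-A(z)/B(z)\in\HH$ and obtain a zero of $p$. For $j\neq i$, \eqref{eq:ratio} now
gives $\E[X_j\mid X_i=0]\ge\E[X_j\mid X_i=1]$, which is~(b).

\emph{Conditioning on the cardinality.} Write $p=p_a+\dots+p_b$, where $p_k$ is
homogeneous of degree $k$ and $p_a,p_b\ne0$; we may assume $a<b$. By Hurwitz's
theorem, $p_a=\lim_{s\downarrow0}s^{-a}p(sz)$ and
$p_b=\lim_{s\to\infty}s^{-b}p(sz)$ are stable. So for every $z\in\HH^N$ the
univariate polynomial
\[
  q_z(w)=w^{-a}p(wz)=\sum_{k=a}^b p_k(z)\,w^{k-a}
\]
has degree exactly $b-a$, and $q_z(0)\neq0$. It has no nonzero real root $w$
either, because $p$ has real coefficients and one of $wz$, $\overline{wz}$ lies
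in $\HH^N$. Since $\HH^N$ is connected and roots move continuously, the number of
roots of $q_z$ in $\HH$ does not depend on $z$. Take $z=\iota\one$. The nonzero
roots of $u\mapsto p(u\one)$ are real by stability, and negative because the
coefficients are nonnegative. Each root $w$ of $q_{\iota\one}$ therefore has
$\iota w<0$, so it lies in $\HH$. Hence all roots of $q_z$ lie in $\HH$, for
every $z\in\HH^N$.

Let $a\le k<b$, and let $h$ be the $(k-a)$th derivative of $q_z$. By
Gauss--Lucas, its roots $w_1,\dots,w_{b-k}$ lie in $\HH$. Thus
$(k-a)!\,p_k(z)=h(0)\ne0$, and
\[
  (k-a+1)\,\frac{p_{k+1}(z)}{p_k(z)}=\frac{h'(0)}{h(0)}
  =\sum_{l=1}^{b-k}\frac{-1}{w_l}\in\HH .
\]
So all of $p_a,\dots,p_b$ are stable, which is (a) for $X_0$, and
\eqref{eq:ratio} applied to $p_{k+1}/p_k$ gives~(c).

\begin{claim}\label{cl:two}
$\displaystyle\sum_{i=0}^N\Var\bigl(\E[f\mid X_i]\bigr)\le2\Var f$.
\end{claim}

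For $i\in V$ the variable $X_i$ is binary, so
$\E[f\mid X_i]=c_iX_i+\text{const}$ for some real $c_i$. Put
\[
  g=\E[f\mid X_0],\qquad L=\sum_{i\in V}c_iX_i,\qquad M=\sum_{i\in V}|c_i|X_i .
\]
Since $\Var(\E[f\mid X_i])=\Cov(f,\E[f\mid X_i])$, the sum to be bounded is
\[
  Q=\Var g+\sum_{i\in V}c_i^2\Var X_i=\Cov(f,\,g+L).
\]
Let a hat denote conditional expectation given $X_0$. Two nondecreasing
functions of one random variable have nonnegative covariance, so
$\Cov(\widehat X_i,\widehat X_j)\ge0$ by Claim~\ref{cl:sr}(c). Comparing term by
term, we get $\Var\widehat L\le\Var\widehat M$, and $\Var\widehat M\le\Var M$.
Therefore
\[
  2\Cov(g,L)=2\Cov(g,\widehat L)\le\Var g+\Var\widehat L\le\Var g+\Var M .
\]
It follows that
\begin{align*}
  \Var(g+L)&\le2\Var g+\Var L+\Var M\\
  &=2\Var g+\sum_{i,j\in V}\bigl(c_ic_j+|c_ic_j|\bigr)\Cov(X_i,X_j)\;\le\;2Q,
\end{align*}
because the terms with $i\ne j$ are nonpositive by Claim~\ref{cl:sr}(b). By
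Cauchy--Schwarz, $Q^2\le\Var f\cdot\Var(g+L)\le2Q\Var f$, which proves the claim.

\begin{claim}\label{cl:poincare}
With the sum taken over unordered pairs,
\[
  \Var f\le D_\mu(f):=\sum_{S\sim T}\min\{\mu(S),\mu(T)\}\,
  \bigl(f(S)-f(T)\bigr)^2 .
\]
\end{claim}

Let $J\subseteq\{0,\dots,N\}$ index the coordinates that are not constant under
$\mu$. We use induction on $n=|J|$. The case $n=0$ is trivial, and the relation
$X_0=X_1+\dots+X_N$ rules out $n=1$. If $n=2$, one of the two coordinates is
binary and determines the other. The support then consists of two sets
$S\sim T$, and $\Var f=\mu(S)\mu(T)(f(S)-f(T))^2\le D_\mu(f)$.

Let $n\ge3$ and $i\in J$. By Claim~\ref{cl:sr}(a), the induction hypothesis
applies to each measure $\mu(\,\cdot\mid X_i=x)$. Multiplying by $\mu(X_i=x)$ and
summing over $x$ gives
\[
  \E\bigl[\Var(f\mid X_i)\bigr]\le
  \sum_{\substack{S\sim T\\ X_i(S)=X_i(T)}}
  \min\{\mu(S),\mu(T)\}\,\bigl(f(S)-f(T)\bigr)^2 .
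\]
By \eqref{eq:adj}, a pair $S\sim T$ in the support appears on the right for
exactly $n-2$ indices $i\in J$. The law of total variance and
Claim~\ref{cl:two} yield
\[
  n\Var f=\sum_{i\in J}\E\bigl[\Var(f\mid X_i)\bigr]
         +\sum_{i\in J}\Var\bigl(\E[f\mid X_i]\bigr)
  \le(n-2)\,D_\mu(f)+2\Var f .
\]
Subtracting $2\Var f$ and dividing by $n-2$ completes the induction.

\medskip
We now turn to the chain, whose transition matrix we call $P$. From
Algorithm~\ref{alg}, with $k=|S|$,
\[
  \pi(S)P(S,T)=\pi(T)P(T,S)=\frac1{2N^2}
  \begin{cases}
    \min\{(N-k)\pi(S),\,(k+1)\pi(T)\} & \text{if } T=S\cup\{j\},\ j\notin S,\\
    \min\{\pi(S),\pi(T)\} & \text{if } S,T \text{ differ by a swap.}
  \end{cases}
\]
So $P$ is self-adjoint on $L^2(\pi)$. In the first case $N-k\ge1$ and $k+1\ge1$,
and hence Claim~\ref{cl:poincare} gives
\[
  \langle f,(I-P)f\rangle_\pi
  =\sum_{S\sim T}\pi(S)P(S,T)\bigl(f(S)-f(T)\bigr)^2
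  \ge\frac{D_\pi(f)}{2N^2}\ge\frac{\Var_\pi f}{2N^2}.
\]
This is the bound on the spectral gap.

The last step is standard~\cite{ds}. A proposal is made with probability
$(N(N-k)+k^2)/(2N^2)\le\frac12$, so $P$ is positive semidefinite. On functions of
mean zero, its eigenvalues therefore lie in $[0,\,1-1/(2N^2)]$. The function
$\phi(S)=\one[S=S_0]/\pi(S_0)-1$ has mean zero and
$\|\phi\|_{L^2(\pi)}^2\le1/\pi(S_0)$. By reversibility,
$P^t\phi=P^t(S_0,\cdot)/\pi-1$, so
\[
  \delta_{S_0}(t)=\tfrac12\|P^t\phi\|_{L^1(\pi)}
  \le\tfrac12\|P^t\phi\|_{L^2(\pi)}
  \le\tfrac12\,\pi(S_0)^{-1/2}\,e^{-t/(2N^2)} .
\]
If $t$ is at least the integer part of the right side of \eqref{eq:mix}, this is
at most $\frac12e^{1/(2N^2)}\eps<\eps$.
\end{proof}

\noindent\textbf{Remarks.}
Irreducibility of the chain is a consequence of Claim~\ref{cl:poincare}, so we
never need the matroid structure of the support. For a homogeneous measure,
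$X_0$ is constant, and Claims~\ref{cl:two} and~\ref{cl:poincare} use only that
the indicators remain pairwise negatively correlated when some of them are
fixed. These two claims alone therefore reprove the Poincar\'e inequality for
the exchange chain on homogeneous SR measures~\cite{aor}, and with it fast mixing
on balanced matroids~\cite{fm}.

\section{Examples}\label{sec:examples}
Two exact computations complement the theorem. The first shows that the bound on
the spectral gap cannot be improved. Let $N\ge2$ and $0<\theta\le\frac12$, and
take the SR measure with $p_\pi=\theta z_1+(1-\theta)z_2$. The chain has two
states, and moves between them with probabilities $\frac1{2N^2}$ and
$\frac1{2N^2}\cdot\frac{\theta}{1-\theta}$. Its gap is their sum,
$\frac{1}{2N^2(1-\theta)}$, which tends to $\frac1{2N^2}$ as $\theta\to0$.

The second shows that the correction to the deletion step is necessary. Let
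$N=2$ and let $\pi$ be uniform, which is the DPP with $K=\frac12I$. Then
$P(\emptyset,\{i\})=\frac18$ for $i=1,2$. The factor printed in~\cite{ljs} would
give $P(\{i\},\emptyset)=\frac1{16}$. Under $\pi$, twice as much mass would then
leave $\emptyset$ as enter it, so $\pi$ would not be stationary.
Algorithm~\ref{alg} gives $P(\{i\},\emptyset)=\frac18$, as detailed balance
requires.

\end{document}
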